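# Nearly matching bounds on the private release of integer partitions under insertions and deletions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Differential privacy, Integer partitions, Continual observation

**Abstract.** We study the release of the integer partition (the sorted frequency list) of a database after each of $T$ insertions or deletions, under event-level $(\varepsilon,\delta)$-differential privacy with $0<\varepsilon\le1$ and $\delta>0$. For every partition $f$ and every $1\le p<\infty$, we give an explicit quantity $\rho_p(f)$ that governs the $L_p$-error. For $\varepsilon=p=1$, it is the sum of the square roots of the multiplicities of the parts. On every stream fixed in advance, one online polynomial-time mechanism has, with high probability, error $\tilde O(\rho_p(f_t))$ at all times $t$, where $f_t$ is the current partition. Conversely, let $f$ be a partition of $N$, $\delta\le\varepsilon/6$ and $T\ge102N^2$. Then every private mechanism has, on some stream, expected error $\Omega(\rho_p(f))$ at a time when, for all $i$, the $i$-th count is within $\min\{f_i,1/\varepsilon\}$ of $f_i$. In particular, our $L_1$-error is $\tilde O(\sqrt{N_t/\varepsilon})$, where $N_t$ is the current size of the database.

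## 1. Introduction

Password frequency lists and degree sequences are integer partitions, and they can be published quite accurately under *differential privacy* [1]. Blocki et al. [2] released a partition of $N$ with $L_1$-error $O(\sqrt N/\varepsilon)$. Aldà and Simon [3] proved the lower bound $\Omega(\sqrt{N/\varepsilon})$. For small $\varepsilon$ and large $N$, the minimax risk is now known to be $\Theta(\sqrt{N\log(1/\varepsilon)/\varepsilon})$, by work of Suresh [4] and Manurangsi [5].

These results concern one release of a worst-case partition. In both applications, however, the database keeps changing, and its partition has a particular shape. We ask how accurately a partition of a given shape can be published when records come and go and a new release is due after every update.

This is the model of continual observation [6,7]. For insertions only, Epasto et al. [8] count the types of each frequency up to $k$, at a privacy cost linear in $k$. With deletions, polynomial error is necessary for the number of distinct elements [9] and for degree histograms [10]; see [11] for recent upper bounds. For the whole partition, the published methods known to us give either an error proportional to the number of parts (one continual counter per type) or an error that can grow polynomially with the number of updates.

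In this work, we answer the question for every partition and every $L_p$-norm with $1\le p<\infty$, up to logarithmic factors. Let $0<\varepsilon\le 1$. Cut the positive integers into *cells*, which are dyadic intervals below $1/\varepsilon$ and intervals of length about $1/\varepsilon$ above. If $n_Q$ parts of $f$ lie in the cell $Q$, put

$$\rho_p(f)=\Big(\sum_Q |Q|^{p-1}\min\big\{|Q|n_Q,\ \sqrt{|Q|n_Q/\varepsilon}\big\}\Big)^{1/p}. \tag{1}$$

We construct an online, polynomial-time, $(\varepsilon,\delta)$-differentially private mechanism whose $L_p$-error at time $t$ is $\tilde O(\rho_p(f_t))$ with high probability. Here $\tilde O$ hides a fixed power of $\log(T/(\varepsilon\delta\beta))$, where $\beta$ is the failure probability. The bound depends on the current partition $f_t$ alone, however large the database was before. We also show that, for $\delta\le\varepsilon/6$ and streams of length at least $102N^2$, error $\Omega(\rho_p(f))$ is unavoidable in a neighborhood of every partition $f$ of $N$. In this neighborhood each part $f_i$ may vary by $\min\{f_i,1/\varepsilon\}$. The lower bound holds even for a mechanism that is designed for $f$ and sees the whole stream in advance.

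In the worst case our $L_1$-error is $\tilde O(\sqrt{N_t/\varepsilon})$, so the rate of [3] survives continual observation with deletions. For Zipf-shaped lists, on the other hand, the optimal error can be polynomially smaller than $\sqrt N$, or polynomially larger than that of a single release, depending on the exponent. At constant $\varepsilon$, the sum $\rho_1$ appeared earlier as an upper bound, in the analysis by Ghazi et al. [12] of one release computed from a noisy histogram. Our upper bound needs $\delta>0$ and a stream fixed in advance. We leave pure privacy open and do not optimize the logarithmic factors.

The difficulty is that one update changes all later partitions, at a position that depends on the rest of the stream. We use a chain of learners, each of which maintains a belief about the counts and keeps forgetting it. Neighboring learners correct each other when a noisy test finds that they disagree. A potential argument shows that the first learner is never corrected and therefore stays exact. The last one forgets everything at each step and can therefore be published. Forgetting bounds the influence of any update on the tests. Repeated randomized halving of the counts then gives the right dependence on $\varepsilon$.

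Several ingredients are borrowed. The corrections are those of private multiplicative weights [13], combined with fixed share [14] and restarts on dyadic schedules [15]. Charging only for positive tests follows the sparse vector and target-charging techniques [16], and individual budgets follow [17,18]. A chain of coupled memories with geometric time scales appears, in an unrelated setting, in [19]. The lower bound combines an Assouad-type argument as in [3,5] with reconstruction from inner products [20,21], which was used for streams with deletions in [9].

## 2. Streams, integer partitions, differential privacy

*Databases and partitions.* A database $D=(D_1,D_2,\dots)$ is a finitely supported sequence of non-negative integers, where $D_i$ counts the records of type $i$. Sorting it in non-increasing order gives the partition that it *induces*. The *parts* of a partition $f$ are its non-zero entries, and its *size* is their sum. Its *conjugate* is the sequence $G_r=|\{k:f_k\ge r\}|$, $r\ge1$.

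*Streams.* A stream is a sequence of $T$ updates, applied to the empty database. An update inserts a record, deletes a record, or is empty. The stream is *valid* if no count ever becomes negative. We then write $f_t$ for the partition after $t$ updates and $N_t$ for its size; the subscript $t$ always denotes time. Two streams are *adjacent* if they differ in one position, at which one of them has the empty update. A mechanism outputs partitions $\hat f_1,\dots,\hat f_T$, one for each time. It is *online* if it produces $\hat f_t$ before reading update $t+1$.

For distributions $P,P'$, we write $P\approx_{\kappa,\delta}P'$ if $P(A)\le\kappa P'(A)+\delta$ and $P'(A)\le\kappa P(A)+\delta$ for all events $A$.

**Definition 1** ([1,6]). A mechanism is *$(\varepsilon,\delta)$-differentially private* if the distributions $P,P'$ of its entire output on any two adjacent streams satisfy $P\approx_{e^\varepsilon,\delta}P'$.

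Our mechanism is private on all streams, while our lower bound uses only valid ones. Throughout, $0<\varepsilon\le1$ and $0<\delta,\beta\le1/2$, and $\log$ has base 2.

*Cells.* Let $J$ be the integer with $2^J\le1/\varepsilon<2^{J+1}$. The cells are the integer intervals $[2^j,2^{j+1})$ for $0\le j<J$ and $[k2^J,(k+1)2^J)$ for $k\ge1$. Note that $|Q|\le\min Q$ and $|Q|\le1/\varepsilon$. With $\psi(x)=\min\{x,\sqrt{x/\varepsilon}\}$, which is concave and subadditive, (1) reads
$$\rho_p(f)^p=\sum_Q|Q|^{p-1}\psi(|Q|n_Q).$$

*Local minimax risk.* Let $\mathcal N(f)$ be the set of partitions induced by databases $D$ with $|D_i-f_i|\le\min\{f_i,1/\varepsilon\}$ for all $i$. We define
$$R_p^\star(f)=\inf_{\mathcal M}\ \sup\ \mathbb E\|\hat f_t-f_t\|_p .$$
The infimum is over online $(\varepsilon,\delta)$-differentially private mechanisms, which may depend on $f$ and $p$. The supremum is over valid streams of length $T$ and times $t$ with $f_t\in\mathcal N(f)$.

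## 3. Some prerequisites from probability

The relation $\approx$ is preserved by post-processing and by mixtures with common weights. If $P\approx_{\kappa_1,\delta_1}P'\approx_{\kappa_2,\delta_2}P''$ with $\kappa_1,\kappa_2\ge1$, then
$$P\approx_{\kappa_1\kappa_2,\ \kappa_2\delta_1+\kappa_1\delta_2}P''. \tag{2}$$
A chain of $k$ relations $\approx_{e^\varepsilon,\delta}$ yields $\approx_{e^{k\varepsilon},\,ke^{k\varepsilon}\delta}$ (group privacy).

**Lemma 1.** *If $P\approx_{1+y,\delta}P'$ with $y\ge0$, then $P\approx_{1+y/2,\,\delta/2}\frac12(P+P')$.*

**Proof.** Let $\bar P=\frac12(P+P')$. Clearly $\bar P\le(1+y/2)P+\delta/2$. From $P'\ge(P-\delta)/(1+y)$ we get $P\le(1+\frac y{2+y})\bar P+\frac\delta{2+y}$. □

The next lemma says that, in an adaptive sequence of noisy tests, essentially only the positive answers cost privacy. Let $\sigma(x)=e^x/(1+e^x)$.

**Lemma 2.** *Consider a finite binary tree in which each inner node $x$ has a positive and a negative child. Let $P$ and $P'$ be the distributions of the root-to-leaf paths that move from $x$ to its positive child with probability $\sigma(a_x)$ and $\sigma(a_x+d_x)$, respectively. Put $\nu=\varepsilon/(4\ln(2/\delta))$. Suppose that $|d_x|\le\nu$ for all $x$. Suppose also that, on every path, the sum of $d_x^2$ over the nodes left through their positive child is at most $\nu^2$. Then $P\approx_{e^\varepsilon,\delta}P'$.*

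**Proof.** Let $\lambda=1/(4\nu)\ge1$. Fix a node with probabilities $q=\sigma(a)$ and $q'=\sigma(a+d)$. Put $y=\lambda d$, so that $|y|\le1/4$. With $\gamma=1+q(e^d-1)$, we have $q/q'=e^{-d}\gamma$ and $(1-q)/(1-q')=\gamma$. Hence
$$q\Big(\frac q{q'}\Big)^\lambda e^{-3y^2}+(1-q)\Big(\frac{1-q}{1-q'}\Big)^\lambda=\gamma^\lambda\big(1+q(e^{-y-3y^2}-1)\big)\le\exp\Big(q\big[\lambda(e^d-1)+e^{-y-3y^2}-1\big]\Big).$$
This is at most 1, because $\lambda(e^d-1)\le y+y^2$ and
$$e^{-y-3y^2}\le\frac{1-y+y^2}{1+3y^2}\le1-y-y^2.$$
Induction over the tree gives $\mathbb E_P\big[(P/P')^\lambda\exp(-3\lambda^2\sum_{\rm positive}d_x^2)\big]\le1$. Thus $\mathbb E_P(P/P')^\lambda\le e^{3/16}<2$. By Markov's inequality, the paths with $P/P'>e^\varepsilon$ have $P$-probability at most $2e^{-\lambda\varepsilon}=\delta$. The hypotheses are symmetric in $P$ and $P'$, so the claim follows. □

The last lemma is a standard fact behind reconstruction attacks [20,21].

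**Lemma 3.** *If $m\ge100k$, there are $q^1,\dots,q^m\in\{0,1\}^k$ such that, for all $v\in\{-1,0,1\}^k$,*
$$\frac1m\sum_{l=1}^m\min\{|\langle v,q^l\rangle|,\sqrt k\}\ge\frac{\sqrt{\|v\|_1}}{100}.$$

**Proof.** Fix $v\ne0$ and let $q$ be uniform. The variable $Y=\langle v,q\rangle-\mathbb E\langle v,q\rangle$ is symmetric, with $\mathbb EY^2=\|v\|_1/4$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. By the Paley–Zygmund inequality, $|Y|\ge\sqrt{\|v\|_1}/4$ with probability at least $3/16$. By symmetry, $|\langle v,q\rangle|\ge\sqrt{\|v\|_1}/4$ with probability at least $3/32$. By Chernoff's bound, at least $3m/64$ of $m$ independent vectors have this property, except with probability $e^{-3m/256}<3^{-k}$. Take a union bound over $v$. □

## 4. Main results

Let $\Lambda=\log(T/(\varepsilon\delta\beta))$. The letters $C$ and $c_0$ denote positive absolute constants.

**Theorem 1.** *There is an online $(\varepsilon,\delta)$-differentially private mechanism such that, for every fixed valid stream of length $T$, with probability at least $1-\beta$,*
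$$\|\hat f_t-f_t\|_p\le\Lambda^C\rho_p(f_t)\qquad\text{for all }t\le T\text{ and all }1\le p<\infty .$$
*It uses a number of real arithmetic and sampling operations that is polynomial in $T$, $1/\varepsilon$, $1/\beta$ and $\log(1/\delta)$.*

**Theorem 2.** *Let $f$ be a partition of $N\ge1$, and let $1\le p<\infty$, $\delta\le\varepsilon/6$ and $T\ge102N^2$. For every $(\varepsilon,\delta)$-differentially private mechanism, online or not, there are a valid stream and a time $t$ such that $f_t\in\mathcal N(f)$ and*
$$\Pr\big[\|\hat f_t-f_t\|_p\ge c_0\,\rho_p(f)\big]\ge c_0 .$$

**Corollary 1.** *Under the assumptions of Theorem 2,*
$$c_0^2\,\rho_p(f)\le R_p^\star(f)\le\log^{O(1)}\!\big(T/(\varepsilon\delta)\big)\,\rho_p(f).$$
*One mechanism attains the upper bound for all such $f$ and $p$.*

**Proof.** The lower bound is immediate from Theorem 2. For the upper bound, let $g\in\mathcal N(f)$. The parts of $f$ in a cell $Q$ can move only to cells of length at most $2|Q|$, and to at most five cells of each length. Subadditivity and the inequality $\psi(2^{1-i}x)\le2^{1-i/2}\psi(x)$ for $i\ge0$ give $\rho_p(g)^p\le35\cdot2^{p-1}\rho_p(f)^p$. Hence $\rho_p(g)\le35\rho_p(f)$.

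Apply Theorem 1 with $\beta=1/T$, and replace any output of size above $(\Lambda^C+1)T$ by the empty partition. Since $\rho_1(f_t)\le N_t\le T$, this changes nothing on the success event. The failure event contributes at most $\Lambda^C+2$ to the expected error, and $\rho_p(f)\ge1$. □

*The worst case.* For a partition $f$ of $N$, we have $\sum_Qn_Q\min Q\le N$. Also, the sum of $|Q|/\min Q$ over the cells with $\min Q\le N$ is $O(\log2N)$. The Cauchy–Schwarz inequality gives
$$\rho_1(f)=O\big(\sqrt{N\log(2N)/\varepsilon}\big).$$
So Theorem 1 yields $L_1$-error $\tilde O(\sqrt{N_t/\varepsilon})$. An edge update in a graph changes two degrees by one. By group privacy, the sorted degree sequence of a fully dynamic graph can thus be released under event-level edge privacy with $L_1$-error $\tilde O(\sqrt{E_t/\varepsilon})$, where $E_t$ is the current number of edges.

*Zipf-shaped lists.* Let $\varepsilon=1$. Then $\rho_1(f)=\sum_r\sqrt{m_r}$, where $m_r$ is the multiplicity of the part $r$. For $f_k=\lfloor(K/k)^s\rfloor$ with fixed $s>0$, the conjugate is $\lfloor Kr^{-1/s}\rfloor$. Summation gives
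$$\rho_1(f)=\begin{cases}\Theta(\sqrt N)&s<1,\\ \Theta(\sqrt{N\log N})&s=1,\\ \Theta(N^{1/(s+1)})&s>1.\end{cases}$$
For $s<1$, a single release on $\mathcal N(f)$ has error $O(N^{s/(s+1)})$, obtained by splitting the partition at rank $K^{s/(s+1)}$ as in [5]. Continual observation therefore has a polynomial price on these lists. The case $s=1$ shows that the worst-case bound $O(\sqrt N)$ for one release cannot be kept without a logarithmic loss.

## 5. Tracking a histogram of states

Consider $n$ machines with a common state set $\Sigma$ of size $S$ and a public initial state $s_0$. The input at time $t\le T$ consists of a map $\pi_{t,i}:\Sigma\to\Sigma$ for each machine $i$, which is applied to its state. Let $H_t(s)$ be the number of machines in state $s$ at time $t$. Two inputs are adjacent if they differ in at most two maps, both belonging to the same machine.

**Proposition 1.** *There is an online $(\varepsilon,\delta)$-differentially private mechanism, the tracker, such that for every fixed input, with probability at least $1-\beta$,*
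$$|\hat H_t(s)-H_t(s)|\le3\min\big\{H_t(s),\sqrt{VH_t(s)}\big\}\qquad\text{for all }t,s,$$
*where $V=O\big(\varepsilon^{-1}\log^6(nST/(\varepsilon\delta\beta))\big)$. Its number of operations is polynomial in $n$, $S$, $T$ and $\log(1/(\varepsilon\delta\beta))$.*

*Parameters.* Let $L=\lceil C_0\log(nST/(\varepsilon\delta\beta))\rceil$, $\xi=(S+1)e^{-L}$ and $E=T(nL+1)$. For a large enough absolute constant $C_0$,
$$2n(L+1)\xi\le1,\qquad 2^L>16E,\qquad 6EL^2Se^{-L}\le\beta. \tag{3}$$
With $\nu$ as in Lemma 2, put $\tau=12(L+1)^2/\nu$ and $\Gamma=\tau L$.

*Layers and slots.* The learners are *layers* $\ell=0,\dots,L$. Each layer has a counter and, for each machine, *slots* $k=0,\dots,L$. A slot holds a probability distribution $\mu$ on $\Sigma\cup\{\bot\}$ and a number called its *load*. It is *blocked* if its load is at least $2L$. The estimate $A_\ell(s)$ of layer $\ell$ is the sum of $\mu(s)$ over all its slots.

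Initially, all counters and loads are zero, the slots with $k=L$ hold the point mass at $s_0$, and the others hold the point mass at $\bot$. To *reset* a slot is to give it load zero and the point mass at $\bot$. To *mix* it is to replace $\mu$ by $(1-\xi)\mu+\xi\cdot\text{uniform}$, after which every point has mass at least $e^{-L}$. The resets of a slot divide its life into *epochs*.

The operation $\mathrm{Touch}(\ell,s,\eta)$ increments the counter of layer $\ell$ and then treats each slot of that layer as follows.

1. Add $\eta^2\mu(s)$ to the load. Multiply $\mu(s)$ by $e^\eta$ and renormalize $\mu$.
2. If the slot has index $k$ and $2^k$ divides the counter, reset it.
3. If the slot is now blocked, set $\mu$ to the point mass at $\bot$. Otherwise mix it.

For $1\le\ell\le L$, $s\in\Sigma$ and $\eta\in\{\pm2^{-2},\dots,\pm2^{-L}\}$, define
$$\mathrm{gain}(\ell,s,\eta)=\eta\big(A_{\ell-1}(s)-A_\ell(s)\big)-2\eta^2\big(A_{\ell-1}(s)+A_\ell(s)\big).$$

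*The tracker.* At time $t$, it takes the following steps.

- **Move.** In every slot of every machine $i$, replace $\mu$ by its image under $\pi_{t,i}$, where $\pi_{t,i}(\bot)=\bot$.
- **Wipe.** Reset and then mix every slot of layer $L$. Set the counter of this layer to zero.
- **Repair.** Pass through all triples $(\ell,s,\eta)$ in a fixed order. Test each with a fresh coin, which is positive with probability $\sigma((\mathrm{gain}(\ell,s,\eta)-2\Gamma)/\tau)$. After a positive test, perform $\mathrm{Touch}(\ell,s,\eta)$ and $\mathrm{Touch}(\ell-1,s,-\eta/2)$, together called an *exchange*, and begin a new pass. Stop after a full pass with no positive test.
- **Output.** With $V=49L^2\Gamma$, release $\hat H_t(s)=A_L(s)$ if $A_L(s)\ge4V$, and $\hat H_t(s)=0$ otherwise.

If the total number of exchanges exceeds $E$, the tracker aborts and outputs zeros from then on. There are thus at most $E+1+T\le3E$ passes and at most $6EL^2S$ tests. This gives the bound on the number of operations. As $V=O(L^6/\varepsilon)$, Proposition 1 follows from Lemmas 4 and 6 below.

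**Lemma 4.** *The tracker is $(\varepsilon,\delta)$-differentially private.*

**Proof.** Call the sequence of test results the transcript. It determines which tests, touches and resets take place. Layer $L$ is wiped right after each move, so the output is a function of the transcript alone. We apply Lemma 2 to the tree of transcripts.

Fix any transcript, and replay it on two adjacent inputs that differ for machine $i$. The evolution of a slot depends only on the transcript and on the maps of its own machine. Hence the slots of all other machines agree in the two runs. Call an epoch of a slot of machine $i$ *critical* if one of the differing maps is applied during it. Each of these $(L+1)^2$ slots has at most two critical epochs. Every epoch starts identically in the two runs, so the slot agrees in them outside its critical epochs.

Consider a test $(\ell,s,\eta)$, and use primes for the second run. Since $|\eta|\le1/4$,
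$$|\mathrm{gain}-\mathrm{gain}'|\le\tfrac32|\eta|\sum|\mu(s)-\mu'(s)|.$$
The sum is over the at most $2(L+1)$ slots of machine $i$ in layers $\ell-1$ and $\ell$ that are in a critical epoch. In particular, the difference is at most $L+1\le\tau\nu$. By the Cauchy–Schwarz inequality,
$$(\mathrm{gain}-\mathrm{gain}')^2\le18(L+1)\sum\frac{\eta^2}4\big(\mu(s)+\mu'(s)\big).$$

If the test is positive, the last sum is at most the load that the exchange adds to these slots in the two runs together. A slot receives load at most $2L+1$ per epoch, because a blocked slot has no mass on $\Sigma$. Summing over the positive tests, we obtain
$$\sum_{\rm positive}(\mathrm{gain}-\mathrm{gain}')^2\le18(L+1)\cdot(L+1)^2\cdot2\cdot2\cdot(2L+1)\le144(L+1)^4=(\tau\nu)^2.$$
So Lemma 2 applies with $d_x=(\mathrm{gain}'-\mathrm{gain})/\tau$. □

**Lemma 5.** *After any number of exchanges, every layer $\ell$ satisfies*
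$$0\le\sum\Big[\eta\big(A_\ell(s)-H(s)\big)+2\eta^2A_\ell(s)+2\Big]+E\cdot\mathbf 1[\ell=L]. \tag{4}$$
*The sum is over the operations $\mathrm{Touch}(\ell,s,\eta)$ performed so far. The estimate $A_\ell$ and the true histogram $H$ are evaluated just before the operation.*

**Proof.** The *home* of a machine in layer $\ell$ is its unblocked slot of largest index. It exists because slot 0 is reset at every touch. The *target* of the home is the true state of the machine, and the target of every other slot is $\bot$. Let $\Phi\ge0$ be the sum of $-\ln\mu(\text{target})$ over the slots of the layer. Initially $\Phi=0$. We bound its increases.

A move does not decrease the mass of any target. Mixing adds at most $2\xi$ to the term of a slot, hence at most 1 to $\Phi$, by (3). After a wipe $\Phi\le nL+1$, so all wipes together add at most $E$.

In step 1 of a touch, the term of a slot changes by
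$$\ln\big(1+(e^\eta-1)\mu(s)\big)-\eta\,\mathbf 1[\text{target}=s]\le(\eta+\eta^2)\mu(s)-\eta\,\mathbf 1[\text{target}=s],$$
where we use the targets from before the touch. Exactly $H(s)$ slots have target $s$. The total change is therefore at most $\eta(A_\ell(s)-H(s))+\eta^2A_\ell(s)$.

For steps 2 and 3, say that a machine *relocates* if its home after the touch is a different slot or has just been reset. A slot ceases to be the home only if it becomes blocked or a higher slot is reset, and in the latter case it is reset too. Either way it receives the point mass at its new target $\bot$. The new home is mixed, so its term is at most $L$. Thus steps 2 and 3 add at most 1, plus $L$ for each relocation.

It remains to count relocations. Those into slot $L$ occur only when the counter reaches a multiple of $2^L$. They cost at most $nL/2^L\le1$ per touch on average.

Now let $k<L$. During an epoch of slot $k$, no slot of index at least $k$ is unblocked. So a machine relocates into slot $k$ at most once per epoch of that slot, and only while its slot $k+1$ is blocked. An epoch of slot $k+1$ contains at most two epochs of slot $k$. Each blocking thus accounts for at most two relocations, of total cost $2L$. A blocking requires load $2L$ to accumulate within one epoch. So these relocations cost at most the total load ever added, which is $\sum\eta^2A_\ell(s)$. Adding up all contributions proves (4). □

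**Lemma 6.** *With probability at least $1-\beta$, the error bound of Proposition 1 holds.*

**Proof.** Call a test *sound* unless it is positive with gain below $\Gamma$ or negative with gain above $3\Gamma$. Given the past, a test is unsound with probability at most $e^{-L}$. By (3), all tests are sound with probability at least $1-\beta$. Assume that they are.

Multiply (4) by $2^{-\ell}$ and sum over $\ell$. Consider an exchange $(\ell,s,\eta)$, and write $A=A_{\ell-1}(s)$, $B=A_\ell(s)$ and $H=H(s)$. Its two touches contribute $2^{-\ell}$ times
$$\big[\eta(B-H)+2\eta^2B+2\big]+2\big[-\tfrac\eta2(A-H)+\tfrac{\eta^2}2A+2\big]\le6-\mathrm{gain}(\ell,s,\eta)\le-1 .$$
Here the true value $H$ cancels, and we used $\Gamma\ge7$. Consequently,
$$\sum_{\text{exchanges }(\ell,s,\eta)}2^{-\ell}\le2^{-L}E<\tfrac12 .$$
So there are at most $E$ exchanges, and the tracker does not abort. Moreover, no exchange has $\ell=1$. Layer 0 is never touched, and hence $A_0=H_t$ at all times.

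At the end of a repair, all gains are at most $3\Gamma$. Fix $\ell$ and $s$, and let $A,B$ be as above. Suppose that $|A-B|\ge1$. Since $A+B\le2n(L+1)$, the number $\eta^*=|A-B|/(4(A+B))$ lies in $[2^{-L},1/4]$ by (3). Choose $\eta$ with the sign of $A-B$ and with $\eta^*/2<|\eta|\le\eta^*$. Then
$$3\Gamma\ge\mathrm{gain}(\ell,s,\eta)\ge\frac{(A-B)^2}{16(A+B)}\ge\frac{(\sqrt A-\sqrt B)^2}{16}.$$
Thus $|\sqrt A-\sqrt B|\le7\sqrt\Gamma$, which also holds if $|A-B|<1$. Summing over $\ell$ gives
$$\big|\sqrt{A_L(s)}-\sqrt{H_t(s)}\big|\le\sqrt V.$$
If $A_L(s)\ge4V$, then $H_t(s)\ge V$ and the error is at most $3\sqrt{VH_t(s)}$. Otherwise $H_t(s)\le9V$ and the error equals $H_t(s)$. The claimed bound holds in both cases. □

## 6. The upper bound

We now prove Theorem 1. By padding the stream, assume that $T$ is a power of two, and put $b=1+\log T$. Give each type an independent uniform label in $\{1,\dots,n\}$, where $n=\lceil T^2/\beta\rceil$, and replace types by their labels. Every fixed labeling preserves adjacency. With probability at least $1-\beta/2$, the types in the stream get distinct labels, and then the partitions $f_t$ are unchanged.

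*Halving the counts.* For a label $i$ and a dyadic time interval $I$, let $v^0(i,I)$ be the net change of the count of $i$ during $I$. For $0\le j\le J$, put
$$\varepsilon_j=\frac{2^j\varepsilon}{4b(J+1)},\qquad v^{j+1}(i,I)=\Big\lfloor\frac{v^j(i,I)+\omega_j(i,I)}2\Big\rfloor .$$
The variables $\omega_j(i,I)$ are independent. They are fair bits for $j<J$, and Laplace variables of scale $1/\varepsilon_J$ for $j=J$.

As in the binary mechanism [6,7], let $\mathcal D(t)$ be the decomposition of $\{1,\dots,t\}$ into at most $b$ dyadic intervals given by the binary expansion of $t$. Define
$$c^j_i(t)=\sum_{I\in\mathcal D(t)}v^j(i,I),\qquad 0\le j\le J+1 .$$
These numbers can be computed online, and $c_i=c^0_i$ is the true count.

For $j\le J$ we have $|v^j-2^{-j}v^0|\le1$. With probability at least $1-\beta/4$, all Laplace variables are at most $\varepsilon_J^{-1}\ln(8nT/\beta)$ in absolute value. In that case,
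$$|c^j_i(t)-2^{-j}c_i(t)|\le W:=\big\lceil b\big(2+\varepsilon_J^{-1}\ln(8nT/\beta)\big)\big\rceil\quad\text{for all }i,\ t\text{ and }j\le J+1. \tag{5}$$
Since $2^J\varepsilon>1/2$, we have $W=\Lambda^{O(1)}$.

*The mechanism.* For each $0\le j\le J$, we run an independent tracker with privacy parameters $\varepsilon_j$ and $\delta'=\delta/(6b(J+1))$, and with failure probability $\beta/(4(J+1))$. In tracker $j$, machine $i$ has the state $(c^j_i(t),c^{j+1}_i(t))$ modulo $T+2W+1$. Its maps are the translations by the increments of this pair. We represent residues in $[-W,T+W]$, so under (5) the reduction loses nothing. Let $H^j$ and $\hat H^j$ be the true and the estimated histogram. From now on we omit the time $t$ from this notation.

Let $g_0(u)=\max\{u,0\}$. For $j\ge1$, let $g_j(u)=2^ju$ if $u\ge2W$, and $g_j(u)=0$ otherwise. Let $\chi(z)$ be the indicator sequence of $\{1,\dots,z\}$, and put
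$$z_i^j=g_j(c_i^j),\qquad F=\sum_i\chi(z_i^{J+1}),\qquad\Delta_j(u,u')=\chi(g_j(u))-\chi(g_{j+1}(u')).$$
Under (5), the conjugate $G=\sum_i\chi(c_i)$ of the current partition telescopes:
$$G=F+\sum_{j=0}^J\sum_sH^j(s)\Delta_j(s). \tag{6}$$

Let $\tilde G$ be the right-hand side of (6) with $\hat H^j$ in place of $H^j$. Put $U=6W2^J$, and let $F_r=G_r=\infty$ for $r\le0$. Obtain $\hat G_r$ by clipping $\tilde G_r$ to $[F_{r+U},F_{r-U}]$ and rounding to a nearest integer. The output is the partition whose $k$-th entry is $|\{r\ge1:\hat G_r\ge k\}|$. All steps are online, and their number is polynomial as claimed.

**Lemma 7.** *This mechanism is $(\varepsilon,\delta)$-differentially private.*

**Proof.** Let $\mathcal M_j$ take an arbitrary integer array $v^j$, generate $v^{j+1},\dots,v^{J+1}$, and return $v^{J+1}$ together with the outputs of trackers $j,\dots,J$. Our output is a function of $\mathcal M_0(v^0)$. Put
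$$y_j=3(J+1-j)\varepsilon_j\le1,\qquad\delta_j=2(J+1-j)\delta'.$$
We show by downward induction that changing one entry $(i,I)$ of $v^j$ by 1 gives output distributions of $\mathcal M_j$ that are related by $\approx_{1+y_j,\delta_j}$.

The times $t$ with $I\in\mathcal D(t)$ form an interval. Hence any change to the entry $(i,I)$ of $v^j$ and $v^{j+1}$ alters at most two maps in tracker $j$, both of machine $i$.

For $j=J$, the array $v^{J+1}$ is a post-processing of the Laplace mechanism. Given this array, tracker $J$ receives adjacent inputs. Basic composition gives the parameters $(2\varepsilon_J,\delta')$, and $e^{2\varepsilon_J}\le1+3\varepsilon_J$ because $\varepsilon_J\le1/4$.

For $j<J$, fix all bits $\omega_j$ except the one at $(i,I)$. One of the two values of the entry is even, say $2a$, and is always halved to $a$. The other is halved with equal probabilities to $a$ and to some $a'$ with $|a-a'|=1$. Let $P$ and $P'$ be the distributions of $\mathcal M_{j+1}$ for $a$ and $a'$. Let $K$ be the distribution of tracker $j$ in the even case.

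The even case has output distribution $K\otimes P$. By induction and Lemma 1,
$$K\otimes P\approx_{1+y_{j+1}/2,\ \delta_{j+1}/2}K\otimes\tfrac12(P+P').$$
By the privacy of tracker $j$, the right-hand side is related by $\approx_{e^{\varepsilon_j},\delta'}$ to the output distribution in the odd case. Now (2) completes the induction, since
$$e^{\varepsilon_j}(1+y_{j+1}/2)\le1+y_{j+1}/2+3\varepsilon_j=1+y_j,$$
and the additive term is at most $\delta_{j+1}+2\delta'=\delta_j$.

Adjacent streams give arrays $v^0$ that differ by 1 in $b$ entries. As $y_0\le\varepsilon/b$ and $eb\delta_0\le\delta$, group privacy proves the lemma. □

**Proof of Theorem 1.** Only accuracy remains. With probability at least $1-\beta$, the labels are distinct, (5) holds, and all trackers are accurate. Assume this, and fix $t$ and $p$. From (5) and the definition of $g_j$, we get
$$|z_i^j-c_i|\le3W2^j,\qquad z_i^j\le2c_i,\qquad z_i^j\ne0\ \Rightarrow\ c_i\ge2^j. \tag{7}$$

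We first pass from the partition to its conjugate. By (7), $|z_i^{J+1}-c_i|\le U$, so $G_r\in[F_{r+U},F_{r-U}]$. It follows that
$$|\hat G_r-G_r|\le2|\tilde G_r-G_r|,\qquad G_{r+2U}\le\hat G_r\le G_{r-2U}.$$
Let $B_k$ be the set of $r\ge1$ for which exactly one of $G_r$ and $\hat G_r$ is at least $k$. The $k$-th entries of $\hat f_t$ and $f_t$ differ by at most $|B_k|$. Each $r$ belongs to exactly $|\hat G_r-G_r|$ of these sets, and the last inequalities give $|B_k|\le4U$. If $r$ is the $m$-th smallest element of $B_k$, then $m\le\min\{r,4U\}$. Using $|B_k|^p\le p\sum_{m\le|B_k|}m^{p-1}$, we obtain
$$\|\hat f_t-f_t\|_p^p\le2p\sum_{r\ge1}\min\{r,4U\}^{p-1}|\tilde G_r-G_r|. \tag{8}$$

Next we bound the right-hand side cell by cell. Let $V_j$ be the parameter of tracker $j$, so that $2^jV_j\le\Lambda^{O(1)}/\varepsilon$. Let $H^j_Q(s)$ count the machines in state $s$ whose true count lies in $Q$. By (7), a state occupied by a machine of count zero has $\Delta_j(s)=0$. So (6), Proposition 1 and subadditivity give, entry by entry,
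$$|\tilde G-G|\le3\sum_{j}\sum_Q\sum_s\min\Big\{H_Q^j(s),\sqrt{V_jH^j_Q(s)}\Big\}\,|\Delta_j(s)| .$$

Fix $j$ and $Q$, and suppose that some states $s$ have $H^j_Q(s)>0$ and $\Delta_j(s)\ne0$. By (5) and (7), the following hold for these states.

- The cell $Q$ contains a count of at least $2^j$. Since $j\le J$, we have $2^j\le|Q|$.
- There are at most $(2^{-j}|Q|+2W+1)(3W+1)\le16W^22^{-j}|Q|$ of them.
- Each has $\|\Delta_j(s)\|_1\le9W2^j$.
- On the support of $\Delta_j(s)$, we have $\min\{r,4U\}\le24W|Q|$. Indeed, $r\le4|Q|$ if $|Q|<2^J$, and $4U=24W|Q|$ otherwise.

By the Cauchy–Schwarz inequality, the pair $(j,Q)$ therefore contributes to the sum in (8) at most
$$(24W|Q|)^{p-1}\cdot27W2^j\min\Big\{n_Q,\ 4W\sqrt{2^{-j}V_j|Q|n_Q}\Big\}\le(24W)^{p-1}\Lambda^{O(1)}\,|Q|^{p-1}\psi(|Q|n_Q).$$
Sum over $Q$ and over the $J+1=O(\Lambda)$ values of $j$, and take $p$-th roots. The resulting exponent $C$ does not depend on $p$. □

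## 7. The lower bound

We hide a vector of bits in each cell. Public insertions and deletions then force the partition to reveal inner products with all these vectors at once.

**Proof of Theorem 2.** Number the cells in increasing order. Those of one parity contribute at least half of $\rho_p(f)^p$. Let $\mathcal Q$ consist of the cells of that parity with $n_Q>0$. For $Q=[a,a+w)\in\mathcal Q$, put
$$u_Q=\lceil w/2\rceil,\qquad s_Q=\min\{n_Q,2^J/w\},\qquad k_Q=\lfloor n_Q/s_Q\rfloor .$$
Since $k_Q\ge n_Q/(2s_Q)$ and $2^J>1/(2\varepsilon)$, we have $ws_Q\sqrt{k_Q}\ge\psi(wn_Q)/2$. Therefore
$$Z_{\max}:=\sum_{Q\in\mathcal Q}(u_Q/2)^ps_Q\sqrt{k_Q}\ \ge\ 4^{-p-1}\rho_p(f)^p. \tag{9}$$

*The streams.* Among the types $i$ with $f_i\in Q$, choose $k_Q$ disjoint groups of $s_Q$ types each. Let $x_Q\in\{0,1\}^{k_Q}$ assign a secret bit to each group. Put $m=100N$, and take vectors $q_Q^1,\dots,q_Q^m\in\{0,1\}^{k_Q}$ from Lemma 3.

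The stream first gives each type $i$ with $f_i\in Q\in\mathcal Q$ the count $a+w-2u_Q\ge0$. Every other type $i$ gets the count $f_i$. Next, each group is allotted $s_Qu_Q\le1/\varepsilon$ positions. They insert $u_Q$ records of each of its types if its secret bit is 1, and are empty otherwise.

Then come $m$ phases, whose updates do not depend on the secrets. They insert and delete records so that, at the end of phase $l$, each type in group $h$ of cell $Q$ has count
$$a+w-2u_Q+u_Q\big(x_Q(h)+q^l_Q(h)\big).$$
The stream is valid and has length at most $2N+mN\le102N^2$. We pad it to length $T$. At the end of each phase, the count of a type $i$ with $f_i\in Q$ is within $w\le\min\{f_i,1/\varepsilon\}$ of $f_i$. So the current partition lies in $\mathcal N(f)$.

*Reading off inner products.* Let $\theta_Q=a+w-u_Q/2$. The cells of $\mathcal Q$ are non-adjacent, and at the end of a phase the types of $[a,a+w)$ have counts in $[a-1,a+w]$. Hence, at the end of phase $l$, the number of parts exceeding $\theta_Q$ is a known constant plus $s_Q\langle x_Q,q_Q^l\rangle$. Moreover, no part lies in the open interval $I_Q$ of length $u_Q$ centered at $\theta_Q$.

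Count the parts of the released partition that exceed $\theta_Q$, subtract the constant and divide by $s_Q$. Call the result $y_{Q,l}$, and put
$$e_{Q,l}=\min\big\{|y_{Q,l}-\langle x_Q,q_Q^l\rangle|,\sqrt{k_Q}\big\}.$$
There are at least $s_Qe_{Q,l}$ ranks at which exactly one of the true and the released entry exceeds $\theta_Q$. At such a rank, the segment between the two entries contains one half of $I_Q$. The intervals $I_Q$ are disjoint, and $z\mapsto z^p$ is superadditive. So, at the time $t$ when phase $l$ ends,
$$\|\hat f_t-f_t\|_p^p\ge Z_l:=\sum_{Q\in\mathcal Q}(u_Q/2)^ps_Qe_{Q,l}. \tag{10}$$

*Using privacy.* Choose all secret bits independently and uniformly. Let $\hat x_Q$ minimize $\sum_l\min\{|y_{Q,l}-\langle x,q_Q^l\rangle|,\sqrt{k_Q}\}$ over $x\in\{0,1\}^{k_Q}$. The triangle inequality and Lemma 3 give
$$\frac2m\sum_le_{Q,l}\ge\frac{\sqrt{\|\hat x_Q-x_Q\|_1}}{100}\ge\frac{\|\hat x_Q-x_Q\|_1}{100\sqrt{k_Q}} .$$

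Flipping one secret bit changes at most $1/\varepsilon$ updates. By group privacy and $\delta\le\varepsilon/6$, the two output distributions are related by $\approx_{e,1/2}$. The two probabilities of guessing this bit wrongly thus sum to at least $1/(2e)$. Hence $\mathbb E\|\hat x_Q-x_Q\|_1\ge k_Q/11$.

For a uniformly random phase $l$, it follows that $\mathbb E\,e_{Q,l}\ge\sqrt{k_Q}/2200$. So $\mathbb EZ_l\ge2c_1Z_{\max}$, where $c_1=1/4400$. As $0\le Z_l\le Z_{\max}$, we have $Z_l\ge c_1Z_{\max}$ with probability at least $c_1$. The same is then true for some fixed choice of the secrets and of $l$. By (9) and (10), the theorem holds with $c_0=c_1/16$. □

## References

[1] C. Dwork, F. McSherry, K. Nissim, A. Smith, Calibrating noise to sensitivity in private data analysis, TCC 2006.

[2] J. Blocki, A. Datta, J. Bonneau, Differentially private password frequency lists, NDSS 2016.

[3] F. Aldà, H.U. Simon, A lower bound on the release of differentially private integer partitions, Inf. Process. Lett. 129 (2018) 1–4.

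[4] A.T. Suresh, Differentially private anonymized histograms, NeurIPS 2019.

[5] P. Manurangsi, Tight bounds for differentially private anonymized histograms, SOSA 2022; arXiv:2111.03257.

[6] C. Dwork, M. Naor, T. Pitassi, G.N. Rothblum, Differential privacy under continual observation, STOC 2010.

[7] T.-H.H. Chan, E. Shi, D. Song, Private and continual release of statistics, ACM Trans. Inf. Syst. Secur. 14 (3) (2011).

[8] A. Epasto, J. Mao, A. Muñoz Medina, V. Mirrokni, S. Vassilvitskii, P. Zhong, Differentially private continual releases of streaming frequency moment estimations, ITCS 2023.

[9] P. Jain, I. Kalemaj, S. Raskhodnikova, S. Sivakumar, A. Smith, Counting distinct elements in the turnstile model with differential privacy under continual observation, NeurIPS 2023.

[10] S. Raskhodnikova, T.A. Steiner, Fully dynamic algorithms for graph databases with edge differential privacy, PODS 2025.

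[11] J.D. Andersson, P. Jain, S. Sivakumar, Improved accuracy for private continual cardinality estimation in fully dynamic streams via matrix factorization, arXiv:2601.02257, 2026.

[12] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, Anonymized histograms in intermediate privacy models, NeurIPS 2022.

[13] M. Hardt, G.N. Rothblum, A multiplicative weights mechanism for privacy-preserving data analysis, FOCS 2010.

[14] M. Herbster, M.K. Warmuth, Tracking the best expert, Mach. Learn. 32 (1998) 151–178.

[15] E. Hazan, C. Seshadhri, Efficient learning algorithms for changing environments, ICML 2009.

[16] E. Cohen, X. Lyu, The target-charging technique for privacy analysis across interactive computations, NeurIPS 2023.

[17] H. Kaplan, Y. Mansour, U. Stemmer, The sparse vector technique, revisited, COLT 2021.

[18] V. Feldman, T. Zrnic, Individual privacy accounting via a Rényi filter, NeurIPS 2021.

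[19] M.K. Benna, S. Fusi, Computational principles of synaptic memory consolidation, Nat. Neurosci. 19 (2016) 1697–1706.

[20] I. Dinur, K. Nissim, Revealing information while preserving privacy, PODS 2003.

[21] C. Dwork, F. McSherry, K. Talwar, The price of privacy and the limits of LP decoding, STOC 2007.
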